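# Sharp Rates for the Three Component Beta/Binomial/Poisson Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

*Abstract.* Diaconis, Khare and Saloff-Coste left open the rate of convergence of the Gibbs sampler for a binomial count $j$ with beta success probability $\theta$ and Poisson($\lambda$) sample size $n$. For a fixed prior and fixed scan weights, and uniformly in $\lambda$ bounded away from zero, we find the total variation running time from every start, up to constant factors and an additive term of order $1+\lambda$. This covers both cyclic orders of updating and, when the error allowed is small, the random scans. The scan matters a great deal. With $\lambda$ and the starting value $0<\theta<1$ fixed, one cyclic order needs order $\log n$ steps from a large $n$. The other, which has the same spectral gap, needs order $n$ steps, as do the random scans. We also find exact leading terms from distant starts, and the asymptotics of the spectral gaps as $\lambda\to\infty$. The main tool joins a Jacobi and a Charlier diagonalization through an uncertainty principle.

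## 1. RATES FOR A THREE COMPONENT GIBBS SAMPLER

Let $\theta\sim\mathrm{Beta}(a,b)$ and $n\sim\mathrm{Poisson}(\lambda)$ be independent and, given these, let $j\sim\mathrm{Binomial}(n,\theta)$. The joint law $P$ has density proportional to

$$\binom nj\theta^{j+a-1}(1-\theta)^{n-j+b-1}\frac{\lambda^n}{n!},\qquad 0\le j\le n,\quad 0\le\theta\le1 .$$

The Gibbs sampler has three moves:

- $P_1$ draws $j$ from Binomial$(n,\theta)$.
- $P_2$ draws $\theta$ from Beta$(j+a,\,n-j+b)$.
- $P_3$ replaces $n$ by $j$ plus a Poisson$(\lambda(1-\theta))$ variable.

This is the three variable example in the tutorial of Casella and George [1]. Diaconis, Khare and Saloff-Coste [3] diagonalized the two component samplers obtained by freezing $n$ or $\theta$. In their rejoinder [4, Section 1] they report an unfinished attempt on the full example, with $a=b=1$, by drift and minorization. We know of no later treatment.

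There are three chains to consider:

$$K=P_1P_2P_3,\qquad \widetilde K=P_1P_3P_2,\qquad \bar K=\alpha_1P_1+\alpha_2P_2+\alpha_3P_3 .$$

The *forward scan* $K$ updates $j,\theta,n$ in turn, and the *backward scan* $\widetilde K$ updates $j,n,\theta$. Any other systematic order becomes one of these after one or two initial moves. The *random scan* $\bar K$ has positive weights summing to one.

Given a chain and a start $(j,\theta,n)$, let $d(t)$ be the total variation distance to $P$ after $t$ steps. For fixed $0<\epsilon<1$, the running time is $\min\{t:d(t)\le\epsilon\}$. We denote it by $T$, $\widetilde T$ and $\bar T$ for the three chains.

Fix $\lambda_0>0$ and assume throughout that $\lambda\ge\lambda_0$. Write

$$s=a+b,\qquad L=1+\lambda,\qquad w=1-\theta,\qquad m=n-j .$$

Positive constants $c,C,C_1,\dots$ depend only on $a,b,\lambda_0$ and the weights. Other dependence is shown by a subscript. The constants implied by $\asymp$ may also depend on $\epsilon$. None depends on $\lambda$ or on the start. Finally, put

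$$W=\min\Big\{\sqrt n,\frac1w\Big\},\qquad \Lambda=\frac{\log^+(nw^2)}{\log(1/\theta)},$$

with $\Lambda=0$ if $\theta$ is $0$ or $1$.

THEOREM 1. *For all $\lambda\ge\lambda_0$ and all starts $(j,\theta,n)$:*

(a) $T+L\asymp L+W+\Lambda$. *Moreover, $|T-\Lambda|\le C_\epsilon(L+W)$.*

(b) $\widetilde T+L\asymp L+n\theta$.

(c) $\bar T\le C_\epsilon(L+j+n\theta)$. *If $\epsilon<\alpha_1\alpha_2\alpha_3$, then $\bar T+L\asymp L+j+n\theta$.*

COROLLARY 1. *For every $0<\epsilon<1$ and every integer $N\ge2\lambda$, the suprema over starts with $n\le N$ satisfy*

$$\sup T\asymp L+\sqrt N,\qquad \sup\widetilde T\asymp\sup\bar T\asymp L+N .$$

The next result gives exact leading terms. For the two systematic scans it covers, along subsequences, every case in which the running time is much larger than $L$.

THEOREM 2. *Let $\lambda\ge\lambda_0$ and the start vary along a sequence, and fix $0<\epsilon<1$.*

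(a) *If $\Lambda/(L+W)\to\infty$, then $T\sim\Lambda$.*

(b) *Suppose $L/\sqrt n\to0$ and $w\sqrt n\to\omega\in[0,\infty)$. Let $dZ=b\,dr+\sqrt{2Z}\,dB$, with $Z_0=\omega$ and $B$ a Brownian motion, and set*

$$\zeta=\int_0^\infty\Big(1+\int_0^rZ_{r'}\,dr'\Big)^{-1}dr .$$

*For the forward scan, $d(\lfloor u\sqrt n\rfloor)\to\Pr(\zeta>u)$ at every continuity point $u>0$ of the limit. The variable $\zeta$ is positive, finite and not constant.*

(c) *If $n\theta/L\to\infty$, then $\widetilde T\sim n\theta/b$.*

(d) *If $n/L\to\infty$, $j/n\to1$ and $\theta\to1$, then $\bar T\sim n/(b\alpha_1)$.*

Thus there is a cutoff in (a), (c) and (d), and none in (b). Let $\gamma$ denote the spectral gap, that is, one minus the spectral radius on the mean zero functions in $L^2(P)$.

THEOREM 3. *We have $\gamma(K)=\gamma(\widetilde K)\asymp\gamma(\bar K)\asymp1/L$. As $\lambda\to\infty$,*

$$\gamma(K)\sim\frac{a+b}\lambda,\qquad \gamma(\bar K)\sim\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}\cdot\frac{a+b}\lambda .$$

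REMARK. Take the uniform prior, fix $\lambda$, and start from $\theta=\frac12$ with $n$ large. The forward scan needs $\log_2n+O(1)$ steps, and the backward scan needs $(\frac12+o(1))n$ steps. The reason is that an update of $n$ discards nearly all of the $n-j$ failures. If $j$ is updated next, new failures are created and $n$ can be halved again. If $\theta$ is updated next, it sees almost no failures and jumps to about $1$. After that, $n$ falls by only about $b$ per step.

The constants in Theorem 1 are not evaluated. We also do not determine the running time from starts where it is of smaller order than $L$.

## 2. JACOBI AND CHARLIER POLYNOMIALS

In this section and the next, norms and expectations refer to $P$. Each $P_i$ is an orthogonal projection on $L^2(P)$. Put

$$\mathcal E(f)=\sum_{i=1}^3\|f-P_if\|^2 .$$

If $Q$ is $\bar K$, or the product of the three projections in any order, then

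$$\|f\|^2-\|Qf\|^2\ge c\,\mathcal E(f).\tag{1}$$

This is standard; see [2, 8]. For $\bar K$ it follows from convexity. For a product, let $f=f_0,f_1,f_2,f_3$ be the successive projections. The left side of (1) equals $\sum_r\|f_{r-1}-f_r\|^2$. Each $P_i$ has some $f_r$ in its range, so $\|f-P_if\|^2\le\|f-f_r\|^2$, which is at most three times this sum.

### 2.1 Two Diagonalizations

Let $\pi$ be the beta prior and $q_i(\theta)$ its orthonormal Jacobi polynomials. Let $c_d(n)$ be the orthonormal Charlier polynomials for Poisson($\lambda$). The beta/binomial and Poisson diagonalizations in [3, Sections 4 and 5] say that

$$P_1P_2[u(n)q_i(\theta)]=\beta_i(n)u(n)q_i(\theta),\qquad P_1P_3[v(\theta)c_d(n)]=\theta^dv(\theta)c_d(n),\tag{2}$$

where $\beta_i(n)=\prod_{r=0}^{i-1}(n-r)/(n+s+r)$. Set $\mu_i=i(i+s-1)$, so that $\mu_i\asymp i^2$. For $1\le i\le n$,

$$\beta_i(n)^{-1}=\prod_{r<i}\Big(1+\frac{s+2r}{n-r}\Big)\ge1+\frac{\mu_i}n .$$

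Since $\beta_i(n)=0$ for $i>n$, we obtain

$$1-\beta_i(n)\ge\frac{\mu_i}{\mu_i+n}\qquad(i\ge1).\tag{3}$$

Neither operator in (2) has a uniform gap. The first is slow on polynomials of low degree when $n$ is large, and the second is slow when $\theta$ is near $1$. However, a polynomial of low degree cannot be concentrated near $1$. The next lemma expresses this by the usual argument for uncertainty principles (compare [6]).

LEMMA 1. *There is $\delta=\delta(a,b)>0$ such that, for all integers $k\ge1$ and all $u=\sum u_iq_i$ in $L^2(\pi)$,*

$$\int u^2\,d\pi\le8\sum_{i\ge k}u_i^2+8\int_{w>\delta/k^2}u^2\,d\pi .$$

PROOF. By [13, (4.21.2) and (4.3.3)],

$$q_i(\theta)=q_i(1)\sum_{r=0}^i\frac{(-i)_r(i+s-1)_r}{(b)_r\,r!}\,w^r,\qquad q_i(1)^2\le C(i+1)^{2b-1}.$$

The numerator has absolute value $\prod_{l<r}(\mu_i-\mu_l)\le\mu_i^r$. Hence $\sum_{i<k}q_i^2\le Ck^{2b}$ when $w\le k^{-2}$.

For $\delta\le\frac12$, the set $I=\{w\le\delta/k^2\}$ has $\pi(I)\le C\delta^bk^{-2b}$. Let $p=\sum_{i<k}u_iq_i$. For small $\delta$, Cauchy–Schwarz gives $\|p1_I\|\le\frac12\|u\|$. Therefore $\|u\|\le\|u1_{I^c}\|+\frac12\|u\|+\|u-p\|$. $\square$

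We also need the second operator in (2) to be faster when $n$ is far from $\lambda$. Put

$$\nu(n)=1+\big(\sqrt{n+1}-\sqrt\lambda\big)^2 .$$

LEMMA 2. *Fix $0<\theta<1$. If $u=\sum_{d\ge1}u_dc_d$ is square integrable for $n\sim\mathrm{Poisson}(\lambda)$, then*

$$E\Big[\frac{w\nu}{1+w\nu}\,u^2\Big]\le3\sum_{d\ge1}(1-\theta^d)u_d^2 .$$

PROOF. Let $v=\sum_{d\ge1}v_dc_d$ be a polynomial, and put $x_n=v(n)(e^{-\lambda}\lambda^n/n!)^{1/2}$. The identity $c_d(n+1)-c_d(n)=\sqrt{d/\lambda}\,c_{d-1}(n)$ and the inequality $2x_nx_{n+1}\le x_n^2+x_{n+1}^2$ give

$$\sum_d dv_d^2=\sum_n\big(\sqrt{n+1}\,x_{n+1}-\sqrt\lambda\,x_n\big)^2\ge\sum_n\big(n+\lambda-2\sqrt{\lambda(n+1)}\big)x_n^2 .$$

The right side is $E[(\nu-2)v^2]$. Thus $E[\nu v^2]\le3\sum dv_d^2$.

By density we may take $u$ to be a polynomial. Choose $v_d=u_d/(1+wd)$. For $y\ge0$ we have, pointwise, $\frac y{1+y}u^2\le(u-v)^2+yv^2$. Consequently

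$$E\Big[\frac{w\nu}{1+w\nu}u^2\Big]\le\sum_d\big[(u_d-v_d)^2+3wd\,v_d^2\big]\le3\sum_d\frac{wd}{1+wd}u_d^2 .$$

Finally, $\theta^{-d}\ge1+wd$, so $wd/(1+wd)\le1-\theta^d$. $\square$

### 2.2 Joining the Diagonalizations

Let $M=n+\lambda+2$ and $\rho=\sqrt{\nu/M}$. Since $n+1\le2\lambda+2(\nu-1)$, we have $1\le\nu\le M\le3(L+\nu)$. Thus $\rho\le1$, and

$$\rho^{-1}\le\sqrt{6L/z}\qquad\text{if }1\le z\le L\text{ and }\nu\ge z.\tag{4}$$

PROPOSITION 1. *Let $f\in L^2(P)$ and $\bar f=E(f\mid\theta)=\sum\bar f_iq_i$. Then*

$$\sum_{i\ge1}\frac{\mu_i}{\mu_i+\lambda}\bar f_i^2\le\big(\|f-P_1f\|+\|f-P_2f\|\big)^2,\tag{5}$$

$$E\big[\rho\,(f-\bar f)^2\big]\le C\,\mathcal E(f).\tag{6}$$

REMARK. Roughly, $\theta$ relaxes on the time scale $L$, and everything else relaxes on a time scale of at most $\sqrt L$.

PROOF OF PROPOSITION 1. Write $g=P_1f=\sum g_i(n)q_i(\theta)$. Independence of $n$ and $\theta$ gives $\bar f_i=Eg_i$. For $r=2,3$,

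$$\langle g,g-P_1P_rg\rangle=\|g-P_rg\|^2\le\big(\|f-P_1f\|+\|f-P_rf\|\big)^2\le2\mathcal E(f).\tag{7}$$

By (2) and (3), the left side for $r=2$ is at least

$$S=\sum_{i\ge1}E\Big[\frac{\mu_i}{\mu_i+n}g_i^2\Big].$$

By Cauchy–Schwarz, $\bar f_i^2$ is at most $E(1+n/\mu_i)=1+\lambda/\mu_i$ times the $i$th term of $S$. This proves (5).

Let $h=g-\bar f$, whose Jacobi coefficients are $h_i=g_i-\bar f_i$. Since $M$ exceeds both $n$ and $\lambda$,

$$\sum_{i\ge1}E\Big[\frac{\mu_i}{\mu_i+M}h_i^2\Big]\le4S\le8\mathcal E(f).$$

Given $\theta$, the function $h$ has mean zero in $n$. So Lemma 2, (2) and the case $r=3$ of (7) give

$$E\Big[\frac{w\nu}{1+w\nu}h^2\Big]\le6\mathcal E(f).$$

For each fixed $n$, apply Lemma 1 to $h(\cdot,n)$ with $k=\lceil(\nu M)^{1/4}\rceil$. If $i\ge k$, then $\mu_i/M\ge c\rho$. If $w>\delta/k^2$, then $w\nu\ge\delta\rho/4$. As $\rho\le1$, the weights in the last two displays are at least $c\rho$ on these ranges. Multiplying by $\rho$ and averaging over $n$ gives $E[\rho h^2]\le C\mathcal E(f)$. Since $f-\bar f=(f-P_1f)+h$, this proves (6). $\square$

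Let $\Pi_k$ be the projection onto the span of $q_0,\dots,q_{k-1}$. From (5), (6) and (4) with $z=1$,

$$\|f-\Pi_kf\|^2\le\Big(1+\frac\lambda{\mu_k}\Big)\big(\|f-P_1f\|+\|f-P_2f\|\big)^2+C\sqrt L\,\mathcal E(f).\tag{8}$$

## 3. SPECTRAL GAPS AND MODERATE STARTS

### 3.1 Spectral Gaps

PROOF OF THEOREM 3. Inequalities (1) and (8), with $k=1$, give

$$\|Qf\|^2\le(1-c/L)\|f\|^2\qquad\text{if }Ef=0,\tag{9}$$

for each chain and its adjoint. So all the gaps are at least $c/L$. The matching upper bounds follow from $\gamma\le1$ and the asymptotics proved below. The operators $K^*=(P_3P_2)P_1$ and $\widetilde K=P_1(P_3P_2)$ have the same nonzero spectrum on mean zero functions, so $\gamma(K)=\gamma(\widetilde K)$.

*Random scan.* The operator $\bar K$ is self-adjoint and nonnegative, with Dirichlet form $\sum\alpha_i\|f-P_if\|^2$. Put $R=1/\alpha_1+1/\alpha_2$. By (8) and Cauchy–Schwarz,

$$1/\gamma(\bar K)\le R\lambda/s+C\sqrt L .$$

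For the other direction take $f=j/\alpha_1+\lambda\theta/\alpha_2$, so that $P_3f=f$. With $v=\operatorname{Var}\theta$,

$$\|j-P_1j\|^2=\lambda sv,\qquad \|\theta-P_2\theta\|^2=v\,E\frac s{n+s}\sim\frac{sv}\lambda .$$

The Dirichlet form of $f$ is therefore asymptotic to $R\lambda sv$. Also $\operatorname{Var}f\ge\operatorname{Var}\bar f=R^2\lambda^2v$. Hence $\gamma(\bar K)\sim s/(R\lambda)$.

*Systematic scan.* Work on mean zero functions. Fix $k\ge3$, write $\Pi=\Pi_k$ and $t=\lfloor\lambda\rfloor$, and let $\lambda\to\infty$. By (2), $Kq_i=\beta_i(n)q_i$. For $n\ge\lambda/2$ we have $\beta_i(n)=1-\mu_i/n+O_i(n^{-2})$, and $P(n<\lambda/2)\le e^{-\lambda/8}$. Therefore

$$\|Kq_i-(1-\mu_i/\lambda)q_i\|=O_i(\lambda^{-3/2}).$$

Telescoping gives

$$\max_{u\le t}\|K^uq_i-(1-\mu_i/\lambda)^uq_i\|\to0.\tag{10}$$

Let $f$ be a unit vector with $\Pi f=0$, and put $f_u=K^{*u}f$. By (10), $\|\Pi f_u\|=o(1)$ uniformly in $f$ and $u\le t$. By (1), some $u<t$ has $\mathcal E(f_u)\le C/t$. For this $u$, (8) gives $\|f_t\|\le\|f_u\|\le C/k+o(1)$. Taking adjoints, $\|(I-\Pi)K^t\|\le C/k+o(1)$.

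Define $Dq_i=e^{-\mu_i}q_i$. We have shown that $K^t$ is within $C/k+o(1)$ in norm of

$$H=D\Pi+\Pi K^t(I-\Pi).$$

This operator is block triangular, with diagonal blocks $D$ and $0$ and an off-diagonal block of norm at most one. At distance at least $\eta$ from $\{0,e^{-\mu_1},e^{-\mu_2},\dots\}$, its resolvent has norm at most $2/\eta+1/\eta^2$.

Fix a small $\eta$, take $k$ large, and then take $\lambda$ large. No operator on the segment from $H$ to $K^t$ has spectrum at such points. The spectral projection for the circle of radius $\eta$ about $e^{-\mu_1}=e^{-s}$ varies continuously along the segment, so it keeps rank one. Thus the spectral radius of $K^t$ is within $\eta$ of $e^{-s}$. This proves $(1-\gamma(K))^{\lfloor\lambda\rfloor}\to e^{-s}$. $\square$

### 3.2 Starts with $n$ at Most of Order $L$

PROPOSITION 2. *For every $A\ge1$, each of the three chains has running time at most $C_{A,\epsilon}L$ from every start with $n\le AL$.*

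REMARK. These values of $n$ can have probability $e^{-cL}$, so the usual bound from the gap gives only order $L^2$. We instead use Nash's argument, level by level, as in [5, 9].

PROOF OF PROPOSITION 2. Stirling's formula gives $P(j\mid n)\asymp(j+1)^{a-1}(m+1)^{b-1}(n+1)^{1-s}$. Together with $n\log(n/\lambda)-n+\lambda\le(n-\lambda)^2/\lambda$, it yields

$$\log\frac1{P(j,n)}\le\frac{(n-\lambda)^2}\lambda+C\log(n+2).\tag{11}$$

For $1\le z\le L$, let $G(z)$ be the maximum of $1/P(j,n)$ over $\nu(n)<z$, or zero if that set is empty. Then $G(1)=0$. On that set $n\le4L$ and $|n+1-\lambda|\le3\sqrt{zL}$, so $G(z)\le e^{C_1(z+\log L)}$.

Let $h\in L^2(P)$ be a probability density. Then $P_2h$ is a density depending only on $(j,n)$, so $P_2h\le1/P(j,n)$. Hence

$$\|h1_{\nu<z}\|^2\le2\mathcal E(h)+2G(z).$$

By (4) and (6),

$$\|h1_{\nu\ge z}\|^2\le2\|\bar h\|^2+C\sqrt{L/z}\,\mathcal E(h).$$

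The sup norms of the $q_i$ grow at most polynomially [13, Theorem 7.32.1], and $|\bar h_i|\le\|q_i\|_\infty$. So (5) gives, for some $\kappa=\kappa(a,b)>0$ and all $k\ge1$,

$$\|\bar h\|^2\le Ck^\kappa+C(1+L/k^2)\mathcal E(h).$$

Combining the three bounds,

$$\|h\|^2\le C_2k^\kappa+2G(z)+C\big(L/k^2+\sqrt{L/z}\big)\mathcal E(h).\tag{12}$$

Now start a chain $Q$ from a density $h$ with $\log\|h\|^2\le A'L$. Its density at time $t$ is $h_t=Q^{*t}h$, and $U_t=\|h_t\|^2$ is nonincreasing. Suppose $e^r\le U_t<e^{r+1}$, where $r$ is an integer at least as large as a suitable constant $r_0$. In (12) choose

$$k=\big\lfloor(e^r/(4C_2))^{1/\kappa}\big\rfloor,\qquad z=z_r=\begin{cases}\min\{L,\ r/(4C_1)\},&r\ge4C_1\log L,\\ 1,&\text{otherwise.}\end{cases}$$

The first two terms on the right of (12) then total at most $U_t/2$. By (1),

$$U_t-U_{t+1}\ge\frac{c\,U_t}{Le^{-2r/\kappa}+\sqrt{L/z_r}} .$$

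So $U_t$ spends at most $C(Le^{-2r/\kappa}+\sqrt{L/z_r})$ steps in $[e^r,e^{r+1})$. The sum over $r_0\le r\le A'L$ is at most

$$C\Big(L+\sqrt L\log L+\sum_{1\le r\le A'L}\big(1+\sqrt{L/r}\big)\Big)\le C_{A'}L .$$

After this time $U_t\le e^{r_0}$. By (9), another $C_\epsilon L$ steps bring the total variation distance below $\epsilon/3$.

Finally, start from a point with $n\le AL$. Except with probability $\epsilon/3$, the first update of $\theta$ occurs within a number of steps depending only on $\epsilon$ and the weights. Each increase of $n$ is bounded by a Poisson variable of mean at most $\lambda$. So, except with a further probability $\epsilon/3$, we have $n\le C_{A,\epsilon}L$ at that update. Given the past, the state just after the update has density $1_{(j,n)}/P(j,n)$. By (11), the logarithm of its squared norm is at most $C_{A,\epsilon}L$. Finishing the current step does not increase the norm, and the preceding bound applies. $\square$

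## 4. SCANNING STRATEGIES FROM DISTANT STARTS

From now on, $\Pr$ and $E$ refer to the chain $(j_t,\theta_t,n_t)$. The *drift* of a function is its conditional expected change in one step. Let $A$ be a sufficiently large constant, and put $\sigma=\min\{t\ge0:n_t\le AL\}$. By Proposition 2 and the strong Markov property,

$$\Pr(\sigma>t)\le\epsilon/2\quad\Longrightarrow\quad\text{running time}\le t+C_\epsilon L.\tag{13}$$

In particular, the running time is at most $C_\epsilon(E\sigma+L)$. In the other direction, Markov's inequality for the stationary law gives

$$d(t)\ge\Pr(n_t\ge N)-\lambda/N\qquad(N>0).\tag{14}$$

It remains to see how quickly $n$ comes down.

### 4.1 The Forward Scan

Let primes denote values after one step. Beta and binomial moments give, for $n\ge1$,

$$E(w'-w)=\frac{b-sw}{n+s},\qquad E(w'-w)^2\le C\Big(\frac{\theta w}n+\frac1{n^2}\Big).\tag{15}$$

Also $En'=n\theta+\lambda Ew'$. Hence

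$$E(n'-n)\le-\tfrac12nw+b\qquad(n\ge2\lambda).\tag{16}$$

LEMMA 3. *For the forward scan, $E\sigma\le C\sqrt n$ from every start.*

PROOF. Suppose $n_0=N>AL$. Let $\tau$ be the first time that $n_t\le\max(N/4,AL)$ or $n_t\ge64N$. Put $X=w\sqrt N$. Before $\tau$, Taylor's formula, (15) and $e^{-X}\ge1-X$ show that the drift of $e^{-X}$ is at most

$$-e^{-X}\sqrt N\,\frac{b-sw}{n+s}+\frac N2E(w'-w)^2\le-\frac c{\sqrt N}+C_3w+\frac CN .$$

By (16), the drift of $n/N$ is at most $-w/8+b/N$. For large $A$, the nonnegative function $e^{-X}+8C_3n/N$ therefore has drift at most $-c/(2\sqrt N)$. Optional stopping gives $E\tau\le C_4\sqrt N$, with $C_4$ independent of $A$.

By (16), $En_\tau\le N+bE\tau\le2N$ for large $A$. Thus

$$E\big[\sqrt{n_\tau};\ \tau<\sigma\big]\le\frac{\sqrt N}2+\frac{En_\tau}{8\sqrt N}\le\frac34\sqrt N .$$

Restarting at $\tau$ and summing a geometric series gives $E\sigma\le4C_4\sqrt N$. $\square$

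LEMMA 4. *Start the forward scan with $0<\theta<1$ and $n\ge N_*=H\max(w^{-2},L)$, where $H\ge1$. Put $\bar n_t=n\theta^t$, and let $t_*$ be the largest integer with $\bar n_{t_*}\ge N_*$. With probability at least $1-C/\sqrt H$,*

$$\tfrac12\bar n_{t_*}\le n_{t_*}\le\tfrac32\bar n_{t_*}\qquad\text{and}\qquad\theta_{t_*}\le2\theta .$$

PROOF. Put $r_t=n_t/\bar n_t$ and $\xi_t=\theta_t/\theta-1$. Let $\tau$ be the smaller of $t_*$ and the first time that $|r_t-1|>\frac12$ or $|\xi_t|>w$. Before $\tau$ we have $\theta_t\le2\theta$ and $w_t\le2w$.

Let $S_t=\sum_{u<t}1/\bar n_u\le\theta/(w\bar n_t)$. Split $\theta_{t\wedge\tau}$ into its drift and martingale parts. For $t\le t_*$, (15) and Doob's inequality give

$$E\max_{u\le t}|\xi_{u\wedge\tau}|\le\frac C\theta\big(S_t+\sqrt{\theta wS_t}\big)\le C\bar n_t^{-1/2},$$

since $w^2\bar n_t\ge1$. In particular, $\Pr(|\xi_\tau|>w)\le C/\sqrt H$.

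Next,

$$r_{t+1}-r_t=r_t\xi_t+\frac{(j_{t+1}-n_t\theta_t)+m_{t+1}}{\bar n_{t+1}} .$$

For $t<\tau$, the two terms in the numerator have conditional absolute means at most $\sqrt{3\bar n_{t+1}}$ and $\lambda(w_t+b/n_t)\le C\lambda w$. Using $1-\sqrt\theta\ge w/2$, we get

$$E|r_\tau-1|\le C\sum_{t\le t_*}\Big(\bar n_t^{-1/2}+\frac{\lambda w}{\bar n_t}\Big)\le C\Big(\frac1{w\sqrt{N_*}}+\frac\lambda{N_*}\Big)\le\frac C{\sqrt H}.$$

So, with the stated probability, neither exit condition holds at time $\tau$. On this event $\tau=t_*$ and the claimed bounds hold. $\square$

PROOF OF THEOREMS 1(a) AND 2(a). Choose $H$ large, depending on $\epsilon$. We use $\log(1/\theta)\ge w$ and $\log^+(x^2)\le2x$ for $x\ge0$. These imply $\Lambda\le2\sqrt n$.

Suppose first that Lemma 4 applies. Then $W=1/w$, and

$$0\le\Lambda-t_*\le1+\frac{\log(H\max(1,Lw^2))}w\le C_\epsilon(W+L).$$

Lemma 4 and (14), with $N=HL/2$, give $T>t_*$. On the event in Lemma 4, the conditional mean of $n_{t_*+1}$ is at most $3\bar n_{t_*+1}+\lambda\le4N_*$. Lemma 3 and (13) then give $T\le t_*+C_\epsilon(\sqrt{N_*}+L)$. Thus $|T-\Lambda|\le C_\epsilon(W+L)$.

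If $n<N_*$ or $\theta=1$, then $\sqrt n\le C_\epsilon(W+L)$. So both $\Lambda$ and, by Lemma 3, $T$ are at most $C_\epsilon(W+L)$. If $\theta=0$, then $En_1\le\lambda$, so $T\le C_\epsilon L$. This proves the bound on $|T-\Lambda|$ in all cases, and with it Theorem 2(a).

To finish Theorem 1(a), it suffices to show that $T+L\ge c_\epsilon W$. This is clear if $n\le HL$. Otherwise, regard the update of $j$ as keeping each of $n_t$ items with probability $\theta_t$. Let $\tau$ be the first time that fewer than half of the original $n$ items remain. By (15), $Ew_{t\wedge\tau}\le w+2bt/n$. The expected number of original items lost by time $t\wedge\tau$ is therefore at most $nwt+bt^2$. By (14),

$$d(t)\ge1-2wt-2bt^2/n-2/H .$$

This exceeds $\epsilon$ for $t\le c_\epsilon W$. $\square$

PROOF OF THEOREM 2(b). Let $N=n_0$, $X=w\sqrt N$ and $Y=n/N$, and let a step take time $N^{-1/2}$. Uniformly for $(X,Y)$ in compact subsets of $[0,\infty)\times(0,\infty)$, beta and binomial moments give

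$$E(w'-w)^2=2w/n+O(N^{-2}),\qquad E(w'-w)^4=O(N^{-3}),\qquad E(n'-n)^2=O(N).$$

With (15) and the formula for $En'$, it follows that

$$\sqrt N\,E(X'-X)\to\frac bY,\qquad\sqrt N\,E(X'-X)^2\to\frac{2X}Y,\qquad\sqrt N\,E(Y'-Y)\to-XY,$$

while $\sqrt N\,E(X'-X)^4$ and $\sqrt N\,E(Y'-Y)^2$ tend to zero.

We use diffusion approximation in its local form [7, Sections 7.4 and 4.6]. If the scaled means and covariances of the increments converge locally uniformly to continuous coefficients, and jumps of any fixed size have vanishing rate, then the chains stopped on leaving a compact set are tight. Every limit solves the corresponding stochastic equation while inside that set. Here the equation is

$$dX=(b/Y)\,du+\sqrt{2X/Y}\,dB,\qquad dY=-XY\,du .$$

The time change $dr=du/Y$ turns $X$ into $Z$ and $1/Y$ into $1+\int_0^rZ$. The process $2Z$ is a squared Bessel process of dimension $2b>0$. It is unique in law and does not explode, and its integral increases strictly to infinity. So the limit is unique, and $Y$ decreases strictly to $0$ as $u\uparrow\zeta$.

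For $0<\eta<1$, let $\sigma_\eta$ be the first time that $n_t\le\eta N$. Then $\sigma_\eta/\sqrt N$ converges in law to the time $\zeta_\eta$ at which $Y=\eta$, and $\zeta_\eta\uparrow\zeta$ as $\eta\downarrow0$. By (14),

$$d(t)\ge\Pr(\sigma_\eta>t)-\lambda/(\eta N).$$

By Lemma 3 and (13), for $t'\ge t+C_\epsilon(\sqrt{\eta N}+L)$,

$$d(t')\le\Pr(\sigma_\eta>t)+\epsilon\Pr(\sigma_\eta\le t).\tag{17}$$

Letting $N\to\infty$, then $\eta\to0$, then $\epsilon\to0$ gives the stated limit.

Clearly $\zeta>0$, and $\zeta<\infty$ because $T\le C_\epsilon\sqrt N$ for every $\epsilon$. For each $r>0$, the variable $\int_0^rZ$ is infinitely divisible and nondegenerate, hence unbounded. Since $Y\le1$, this gives $\Pr(\zeta_\eta<u)>0$ for all $u>0$. Now (17), with $\epsilon=\frac12$ and $\eta$ small, shows that $\Pr(\zeta>u)<1$ for all $u>0$. So $\zeta$ is not constant. $\square$

### 4.2 The Backward Scan

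For the remaining two chains it is convenient to use

$$x=(n+s)w,\qquad y=(n+s)\theta .$$

After an update of $\theta$, these have means $m+b$ and $j+a$, and a common variance of at most $m+b$. One step of the backward scan therefore satisfies

$$E(y'-y)=-b+sw,\qquad Ex'\le\lambda+b,\qquad\operatorname{Var}y'\le\min(x,y)+\lambda+b.\tag{18}$$

PROOF OF THEOREMS 1(b) AND 2(c). For $t\ge1$,

$$E[w_t;\ \sigma>t]\le\frac{E[x_t;\ \sigma>t-1]}{AL}\le\frac{\lambda+b}{AL}\Pr(\sigma>t-1).$$

Summing the drifts in (18) gives, for large $A$,

$$0\le Ey_{t\wedge\sigma}\le y_0+s-\tfrac12b\,E(t\wedge\sigma).$$

Hence $E\sigma\le C(1+n\theta)$. By (13), $\widetilde T\le C_\epsilon(L+n\theta)$.

Now suppose $n\theta/L\to\infty$, so that $y_0\sim n\theta$. Fix $0<\eta<1$ and put $t_*=\lfloor(1-\eta)y_0/b\rfloor$. By (18),

$$y_t=y_0-bt+s\sum_{u<t}w_u+\mathcal M_t,$$

where $\mathcal M$ is a martingale with $E\mathcal M_{t_*}^2\le y_0+2t_*(\lambda+b)=o(y_0^2)$. By Doob's inequality, with probability tending to one, $y_t\ge\eta y_0/2$ for all $t\le t_*$. Since $n_t+s\ge y_t$, (14) gives $d(t_*)\to1$.

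On the same event, $w_u\le2x_u/(\eta y_0)$. As $Ex_u\le\lambda+b$ for $u\ge1$, the sum $\sum_{u<t_*}w_u$ is $O(L)$ in probability. Thus $y_{t_*}\le2\eta y_0$ with probability tending to one. Applying the upper bound from time $t_*$ on, we eventually have

$$t_*<\widetilde T\le t_*+C_\epsilon(L+\eta y_0).$$

Letting $\eta\to0$ proves Theorem 2(c).

If the lower bound in Theorem 1(b) failed, there would be a sequence with $(\widetilde T+L)/(L+n\theta)\to0$. Along it $n\theta/L\to\infty$, contradicting Theorem 2(c). $\square$

### 4.3 Random Scans

Write $\Delta=\bar K-I$ for the drift. Direct calculation gives

$$\Delta j=\alpha_1(m-nw),\qquad\Delta n=\alpha_3(\lambda w-m),$$

$$\Delta x=\alpha_2(m+b-x)+w\,\Delta n,\qquad\Delta y=\alpha_2(x-m-b)+\theta\,\Delta n.\tag{19}$$

LEMMA 5. *Suppose $n_0/L\to\infty$ and $m_0+x_0=o(n_0)$. Fix $0<\eta<1$ and put $t_*=\lfloor(1-\eta)n_0/(b\alpha_1)\rfloor$. With probability tending to one, the random scan has $n_t\ge\eta n_0/2$ for all $t\le t_*$, and $n_{t_*}\le2\eta n_0$.*

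PROOF. Let $\tau$ be the smaller of $t_*$ and the first time that $n_t<\eta n_0/2$. Before $\tau$ we have $\lambda w\le\delta x$, where now $\delta=2\lambda/(\eta n_0)\to0$. The move $P_1$ fixes $x$, and $P_2$ fixes $m$. Under $P_3$ we have $x'\le x+m'$. Hence

$$P_1m^2\le x^2+x,\qquad P_2x^2\le(m+b)^2+m+b,$$

$$P_3m^2\le\delta^2x^2+\delta x,\qquad P_3x^2\le(1+\delta)^2x^2+\delta x .$$

Put $\chi=\alpha_3/(2\alpha_1)$ and $V=m^2/\alpha_1+(1+\chi)x^2/\alpha_2$. For small $\delta$,

$$\Delta V\le-\chi(m^2+x^2)+C\delta x^2+C(m+x+1)\le C-\tfrac12\chi(m^2+x^2).$$

Optional stopping gives

$$EV_\tau+E\sum_{t<\tau}(1+m_t^2+x_t^2)\le C(V_0+t_*)=o(n_0^2).\tag{20}$$

Now let $F=j/\alpha_1-x/\alpha_2$. By (19),

$$\Delta F=-b+sw+(\alpha_3/\alpha_2)\,w(m-\lambda w).$$

Before $\tau$ we have $w\le2x/(\eta n_0)$, so $|\Delta F+b|\le C(1+m^2+x^2)/(\eta n_0)$. The increments of $F$ have conditional second moment at most $C(1+m^2+x^2)$. By (20), both the accumulated drift error and the martingale part are $o(n_0)$ in probability. Thus $F_\tau=F_0-b\tau+o(n_0)$ in probability.

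Since $|\alpha_1F-n|\le C\sqrt V$, another use of (20) gives

$$n_\tau=n_0-b\alpha_1\tau+o(n_0)\quad\text{in probability.}$$

As $\tau\le t_*$, we have $n_\tau\ge\eta n_0/2$ with probability tending to one. On this event $\tau=t_*$, and both claims follow. $\square$

PROOF OF THEOREMS 1(c) AND 2(d). By (19),

$$\Delta\Big(\frac{2j}{\alpha_1}+\frac y{\alpha_2}+\frac n{\alpha_3}\Big)\le-b-w\Big(n-s-\lambda-\frac{\alpha_3}{\alpha_2}\lambda\Big).$$

This is at most $-b$ when $n>AL$. So $E\sigma\le C(n+1)$ from every start.

Given that a step does not update $n$, the drift of $j/\alpha_1+y/\alpha_2$ is $(sw-b)/(\alpha_1+\alpha_2)\le C$. The first update of $n$ comes at a geometric time. Just after it, the mean of $n$ is therefore at most $C(L+j_0+n_0\theta_0)$. Applying the bound on $E\sigma$ from that time, and then (13), proves the upper bound in Theorem 1(c).

Under the hypotheses of Theorem 2(d), Lemma 5 applies. With (14) and the upper bound just proved, it eventually gives $t_*<\bar T\le t_*+C_\epsilon(L+\eta n)$. Let $\eta\to0$.

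Finally, let $\epsilon<\alpha_1\alpha_2\alpha_3$, and suppose that $(\bar T+L)/(L+j+n\theta)\to0$ along a sequence. Then $N=\max(j,n\theta)$ satisfies $N/L\to\infty$. If $N=j$, condition on the first moves being $P_3,P_2$. Otherwise, condition on their being $P_1,P_3,P_2$. Either event has probability at least $\alpha_1\alpha_2\alpha_3$.

After these moves, $n/N\to1$ and $(m+x)/N\to0$ in probability. Lemma 5 with $\eta=\frac12$, and (14), give

$$\liminf d\big(\lfloor N/(4b\alpha_1)\rfloor\big)\ge\alpha_1\alpha_2\alpha_3>\epsilon .$$

This contradiction proves the lower bound. $\square$

### 4.4 Comparing the Scans

PROOF OF COROLLARY 1. The upper bounds follow from Theorem 1 and $\Lambda\le2\sqrt n$. Up to an additive multiple of $L$, the lower bounds follow by starting at $(N,1,N)$. For the systematic scans use Theorem 1. For the random scan use Theorem 2(d), which holds for every $\epsilon$. It remains to show that each supremum is at least $c_\epsilon L$.

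By (2), $\|Kq_1-q_1\|=\|s/(n+s)\|\le C/L$. Hence $\langle q_1,q_1-K^tq_1\rangle\le Ct/L$. The same bound holds for $\widetilde K$, since $\widetilde K^tP_1=(K^tP_1)^*$. It holds for $\bar K$ because $I-\bar K^t\le t(I-\bar K)$ and $\mathcal E(q_1)\le C/L$.

Thus each stationary chain has $E(\theta_t-\theta_0)^2\le Ct/L$. Since $P(n\le N)\ge\frac12$, some start with $n\le N$ satisfies this bound with $2C$ in place of $C$. Take $t=\lfloor c_\epsilon L\rfloor$ with $c_\epsilon$ small. Then $\theta_t$ lies with high probability in a short interval. Short intervals have uniformly small prior mass, so $d(t)>\epsilon$. $\square$

With two components, the random and systematic scans are closely tied. The beta/binomial case is worked out in [4], and Qin and Jones [11] give an exact relation between the $L^2$ rates in general. For any number of components, Chlebicka, Łatuszyński and Miasojedow [2] show that all scans have a spectral gap if one does. Theorem 3 agrees with this picture.

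Roberts and Rosenthal [12] and He, De Sa, Mitliagkas and Ré [10] found families in which the scan changes the mixing time by a power of the number of components. Gaitonde and Mossel [8] compare scans on finite spaces, with a loss that includes the logarithm of the reciprocal of the smallest stationary probability. The present example has only three components and a fixed target, and the running times can still be $\log n$ against $n$. This is consistent with their loss, since $\log(1/P(n))$ is of order $n\log n$ for fixed $\lambda$.

The example also bears on the doubt raised in [4] about tuning a sampler by its spectral gap. The gap cannot distinguish the forward scan from the backward scan. Among random scans with $\alpha_3$ given, the limiting gap in Theorem 3 is largest at $\alpha_1=\alpha_2$. The running time $n/(b\alpha_1)$ in Theorem 2(d) continues to improve as weight moves from $\alpha_2$ to $\alpha_1$.
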